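# Silver Stepsize Schedules in Stochastic Optimization: Exact Worst-Case Error Tails and Optimal High-Probability Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic gradient method with predetermined long stepsizes on $1$-strongly convex, $M$-smooth functions. For silver schedules of any length, we bound the final error on every sample path by the error on the quadratic $\frac M2\|x\|^2$, driven by a predictably rotated copy of the same noise. This quadratic is therefore the exact worst case for every moment and every tail probability, and also for biased errors. We then construct a schedule that reaches distance $\epsilon$ from initial distance $R$, with probability $1-\delta$, in
$$O\big(M^r\log(R/\epsilon)+M^rn^{1-r}+n\big)$$
iterations. Here $r=\log_{1+\sqrt2}2\approx0.786$, and $n$ is the number of samples needed to average the noise to the same accuracy and confidence. The bound holds for sub-Gaussian noise and for noise with a bounded moment of any order $p>r^2/(3r-2)\approx1.721$, so the variance may be infinite. No predetermined nonnegative schedule improves its order. For every smaller $p>1$, the upper bound holds with $r$ replaced by an explicit exponent below one.

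## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is smooth and strongly convex with condition number $M$. Gradient descent with a constant stepsize needs order $M$ iterations to halve the distance to the minimizer. The silver schedule of Altschuler and Parrilo [2] needs only $O(M^r)$, where
$$\rho:=1+\sqrt2,\qquad r:=\log_\rho2.$$
Composition rules extend the construction to other horizons [10, 18], and Jeong and Hong [11] show that the exponent $r$ is sharp.

Bai, Zeng and Zhou [3] brought these schedules to the stochastic gradient (SG) method. Their main theorem concerns two iterations and unbiased noise of finite support. When the noise is small, a modified silver pair has a smaller worst-case mean squared error than the best deterministic constant stepsize. Bai and Zhou [4] later found the optimal two-step schedule at every noise level and gave mean-square upper bounds for longer schedules built by silver joins. For convex objectives, Grimmer and Shen [9] determined the exact expected error of short steps. Bai and Zhou [5] then obtained the optimal expected-error complexity of nonnegative schedules in that setting.

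These guarantees hold in expectation and assume finite variance. Through Markov's inequality, they require order $1/\delta$ iterations to reach the noise level with failure probability $\delta$, which erases the acceleration at $\delta=1/M$. Sharp tail bounds and infinite-variance guarantees are known for small stepsizes [13, 17], and stability of long steps is known on quadratics [1]. Neither kind of argument covers a general objective, on which a single long step can greatly increase both the distance and the function value. Experiments also show that silver steps are sensitive to adversarial errors [16]. We therefore ask:

> *What is the worst-case error distribution of SG with silver stepsizes, and how much acceleration remains at high confidence or under heavy-tailed noise?*

### 1.1 Contributions

**Exact worst case for every error statistic.** Theorem 3.1 reduces SG with a silver schedule, on any objective in the class, to SG on one quadratic. The reduction holds path by path, loses no constant, and makes no assumption on the errors. It also gives the sharp noise amplification of the original schedule of [2], which is $\Theta(M^{r/2})$ for bounded adversarial errors.

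**A schedule without noise amplification.** Theorem 3.4 changes the shape of the silver recursion. The amplification becomes independent of $M$, while the number of steps stays of order $M^r$. Unlike the schedules of [3, 4], the resulting schedule does not use the initial distance or the noise level.

**Optimal complexity at every confidence level.** Theorem 3.5 gives matching upper and lower bounds for sub-Gaussian noise and for all moment orders $p>r^2/(3r-2)$. For each budget, one schedule attains them for all $p\ge7/4$ simultaneously.

Several ingredients come from earlier work. The joins are of the kind used in [2, 4, 10, 18]. Our mean-square estimate is the strongly convex counterpart of [5, Theorem 3.4(i)], and we borrow its device of averaging over the random endpoint of a block. The three-term form of the complexity and the truncation step in the lower bound also follow [5]. The passage from mean-square to pathwise bounds uses Burkholder's extremal-function method [6] (see [7] for its use in online learning), together with rotations in the spirit of [12].

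### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_p$ for the $\ell^p$ norm of a list of numbers, and $e_1$ for the first coordinate vector. The class $\mathcal F_{1,M}$ consists of the $1$-strongly convex functions with $M$-Lipschitz gradient, and $x_*$ is the minimizer. Throughout, $M>1$ and
$$K:=M-1,\qquad \ell:=1/K.$$
Constants denoted by $C$, or hidden in $O$, $\Theta$ and $\asymp$, depend only on the exponents $p,\bar p,s$ introduced below.

### 1.3 Organization

Section 2 states the model and the results that we quote. Section 3 presents the schedules and the theorems. Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Setting

Let $f\in\mathcal F_{1,M}$, and let $x_0$ be deterministic with $\|x_0-x_*\|\le R$. Given a schedule $(h_0,\dots,h_{N-1})$, the SG method iterates
$$x_{k+1}=x_k-h_k\big(\nabla f(x_k)+\xi_k\big).\tag{2.1}$$

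**Assumption 1** (with parameters $p\in(1,\infty]$ and $\sigma>0$). There is a filtration $(\mathcal H_k)$ such that $\xi_k$ is $\mathcal H_{k+1}$-measurable, $\mathbb E[\xi_k\mid\mathcal H_k]=0$, and
$$\mathbb E[\|\xi_k\|^p\mid\mathcal H_k]\le\sigma^p\ \text{ if }p<\infty,\qquad \mathbb E[\exp(\|\xi_k\|^2/\sigma^2)\mid\mathcal H_k]\le e\ \text{ if }p=\infty.$$

**Remark 2.1.** The oracle of [3] satisfies Assumption 1 with $p=2$. It also satisfies it with $p=\infty$ once $\sigma$ is multiplied by the square root of the support size.

A schedule is *$(\epsilon,\delta)$-accurate* if $\mathbb P(\|x_N-x_*\|>\epsilon)\le\delta$ in every dimension, for all such $f$ and $x_0$, and for all noise satisfying Assumption 1. The noise enters our complexity bounds through the sample size
$$n:=\begin{cases}n_1&1<p\le2,\\ \max\{n_1,n_2\}&2<p<\infty,\\ n_2&p=\infty,\end{cases}\qquad n_1:=\Big(\frac{\sigma}{\epsilon\,\delta^{1/p}}\Big)^{\frac p{p-1}},\quad n_2:=\frac{\sigma^2}{\epsilon^2}\log\frac1\delta.\tag{2.2}$$

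### 2.1 Interpolation, Concentration and Counting Inequalities

For $f\in\mathcal F_{1,M}$, define
$$x^+:=x-\tfrac1M\nabla f(x),\qquad G(x):=\tfrac KM\nabla f(x),\qquad F(x):=\tfrac KM\Big(f(x)-\tfrac1{2M}\|\nabla f(x)\|^2\Big).$$
In these variables, the interpolation inequality takes the following form.

**Proposition 2.2** ([15, Theorem 4]). *For all $u,x\in\mathbb R^d$,*
$$Q(u,x):=F(u)-F(x)-\langle G(x),u^+-x^+\rangle-\tfrac12\|u^+-x^+\|^2\ge0.$$

**Proposition 2.3** ([14, Theorem 3.1]). *Let $(D_k)$ be a finite martingale difference sequence in a Euclidean space, and let $\lambda>0$. Suppose that $\mathbb E[e^{\lambda\|D_k\|}-\lambda\|D_k\|\mid\mathcal H_k]\le e^{\lambda^2v_k}$ for deterministic numbers $v_k$. Then, for $t\ge0$,*
$$\mathbb P\Big(\Big\|\sum_kD_k\Big\|\ge t\Big)\le2\exp\Big(-\lambda t+\lambda^2\sum_kv_k\Big).$$

The last quoted result is needed only for the lower bound.

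**Proposition 2.4** ([11, Theorem 2.2], in the form recorded in [5, (2.10)]). *There is a universal constant $C_0$ with the following property. Suppose that $N$ nonnegative stepsizes with exact gradients give $\|x_N-x_*\|^2\le\frac23\|x_0-x_*\|^2$ for all $d$, $f\in\mathcal F_{1,M}$ and $x_0$. Then*
$$\#\{k:Mh_k\ge t\}\le C_0Nt^{-r}\qquad\text{for all }t\in(0,M].$$

## 3 Stepsize Schedule

A *block* is a list of stepsizes with an associated *size*. The empty list $\varnothing$ is a block of size $\ell$. Given blocks $\mathcal A,\mathcal B$ of sizes $a,b$, let $c=\Psi(a,b)$ be the positive solution of
$$c=a+b+2ab+\nu,\qquad \nu:=ab/c.\tag{3.1}$$
Their *join*
$$\mathcal A\bowtie\mathcal B:=\big(\mathcal A,\ \tfrac{1+K\nu}M,\ \mathcal B\big)$$
is a block of size $c$. A block of size $c$ is *closed* by appending the step $\frac{1+K\nu}M$ with $\nu=\frac c{1+2c}$.

A *composed schedule* is a concatenation of closed blocks and *short steps* $h\in(0,\frac2{M+1}]$. It is of *silver type* if it consists of closed blocks only.

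Starting from $\varnothing$, joining the current block to itself $k$ times and closing it gives the $2^k$-step silver schedule of [2]. Indeed, put $z=\frac a{1+a}$, $z'=\frac c{1+c}$ and $y=\frac\nu{1-\nu}$. For $a=b$, (3.1) becomes their recursion $yz'=z^2$, $z'-y=2(z-z^2)$, which starts at $z=1/M$.

For a composed schedule, put $q_k:=Mh_k-1$ at steps of closed blocks and $q_k:=1-h_k$ at short steps. All $q_k$ are positive. Define the *contraction factor* and the *noise weights* by
$$P:=\prod_{k=0}^{N-1}q_k,\qquad w_k:=h_k\prod_{j=k+1}^{N-1}q_j.\tag{3.2}$$

Our first theorem is deterministic.

**Theorem 3.1.** *Fix a composed schedule, $f\in\mathcal F_{1,M}$ on $\mathbb R^d$, and $x_0$. There are linear isometries $O_k:\mathbb R^d\to\mathbb R^{d+1}$, with $O_k$ a Borel function of $(\xi_0,\dots,\xi_{k-1})$, such that for every sequence of errors,*
$$\|x_N-x_*\|\le\Big\|P\|x_0-x_*\|\,e_1+\sum_{k=0}^{N-1}w_kO_k\xi_k\Big\|.\tag{3.3}$$
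*For a schedule of silver type, the right-hand side is exactly the final error of SG on $\frac M2\|x\|^2$, started at $\|x_0-x_*\|e_1$, with errors $(-1)^kO_k\xi_k$.*

*Proof.* See Appendix 6.1. ∎

**Corollary 3.2.** *Consider a schedule of silver type.*

*(i) For every $p\in(1,\infty]$ and every nondecreasing $\psi\ge0$, the supremum of $\mathbb E\,\psi(\|x_N-x_*\|)$ over all dimensions and all instances satisfying Assumption 1 is unchanged if $f$ is restricted to $\frac M2\|x\|^2$. For $p=2$ and $\psi(t)=t^2$, it equals $P^2R^2+\sigma^2\|w\|_2^2$.*

*(ii) Over arbitrary, possibly biased, errors with $\|\xi_k\|\le\sigma$, the largest value of $\|x_N-x_*\|$ is $PR+\sigma\|w\|_1$.*

*(iii) For the $2^k$-step silver schedule with $M\ge2$ and $P\le\frac13$, and for every $p\in[1,\infty)$,*
$$\|w\|_p^p\asymp M^{\log_\rho(1+\rho^{-p})}.$$

*Proof.* See Appendix 6.2. ∎

**Remark 3.3.** Indicator functions $\psi$ in (i) give all tail probabilities. The rotations preserve conditional support sizes and probabilities, so (i) also holds for history-dependent noise with a fixed number of equally likely values. For the silver pair, the variance coefficient in [3, Theorem 3.2] is infinite. Part (i) recovers the exact value found in [4, Theorem 2].

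By (iii), the original silver schedule amplifies noise by a power of $M$. The reason is that a join damps the noise of its left block but not that of its right block. We remove the amplification by using small left blocks wherever the damping accumulated so far is insufficient.

Let $M\ge2$, and fix design exponents
$$s\in[r,1),\qquad \frac{sr}{2s+r-2}<\bar p\le2.\tag{3.4}$$
The lower limit on $\bar p$ equals $p_0:=r^2/(3r-2)\approx1.721$ at $s=r$, and it decreases to $1$ as $s\to1$. The main choice is $(s,\bar p)=(r,\frac74)$.

For $H\in(0,1]$ we define a *round of scale $H$*. If $H<\ell$, it is the single short step $H/2$. Otherwise it is the block $\mathcal B(H,1)$ defined next, followed by its closing step.

Let $\operatorname{Pad}_t(\mathcal B)$ replace $\mathcal B$ by $\varnothing\bowtie\mathcal B$ as many times as possible without the size exceeding $t$. For a target size $t\in[\ell,H]$ and a damping factor $\theta\in(0,1]$, set
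$$\alpha:=\min\Big\{\frac1\rho,\ \Big(\frac{(t/H)^s}{\theta^{\bar p}}\Big)^{\frac1{\bar p-s}}\Big\},\qquad \beta:=\frac{1-\alpha}{1+\alpha+2\alpha t},\tag{3.5}$$
$$\mathcal B(t,\theta):=\begin{cases}\operatorname{Pad}_t(\varnothing)&\text{if }\alpha t<64\ell,\\ \operatorname{Pad}_t\big(\mathcal B(\alpha t,\alpha\theta)\bowtie\mathcal B(\beta t,\theta)\big)&\text{otherwise.}\end{cases}\tag{3.6}$$

**Theorem 3.4.** *There is a constant $C_1=C_1(s,\bar p)$ such that every round of scale $H$ is well defined, has at most $C_1(1+(MH)^s)$ steps, and satisfies*
$$P\le e^{-H/4},\qquad \|w\|_{\bar p}\le C_1H.$$

*Proof.* See Appendix 6.3. ∎

Given a budget $N$, the schedule $\mathcal S(M,N)$ has two parts.

1. Run $L:=\lfloor N/(4C_1M^s)\rfloor$ rounds of scale $1$.
2. For $j=1,\dots,J$, run $2^{j+2}$ rounds of scale $2^{-j}$. Here $J\ge0$ is the largest integer with
$$\sum_{j=1}^J2^{j+2}C_1\big(1+(M2^{-j})^s\big)\le N/2.\tag{3.7}$$

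This schedule has at most $N$ steps and does not depend on $R,\sigma,\epsilon$ or $\delta$.

**Theorem 3.5.** *Let $M\ge2$, $p\in(1,\infty]$, $0<\epsilon\le R/2$ and $0<\delta\le\frac18$. With $n$ as in (2.2), put*
$$\mathcal N_s:=M^s\log(R/\epsilon)+M^sn^{1-s}+n.$$

*(i) If (3.4) holds and $p\ge\bar p$, then $\mathcal S(M,N)$ is $(\epsilon,\delta)$-accurate whenever $N\ge C\mathcal N_s$.*

*(ii) Every $(\epsilon,\delta)$-accurate predetermined nonnegative schedule has at least $\mathcal N_r/C$ steps.*

*In particular, the optimal number of iterations is $\Theta(\mathcal N_r)$ for every $p\in(p_0,\infty]$.*

*Proof.* See Appendix 6.4. ∎

**Remark 3.6.** On $f(x)=x^2/2$ without noise, any schedule with steps in $[0,\frac2{M+1}]$ needs at least $\frac{M-1}2\log(R/\epsilon)$ iterations. This includes the constant-stepsize benchmark of [3]. Theorem 3.5 therefore gains a power of $M$ for every $p>1$, provided that $n\le M^{1-\eta}$ for some fixed $\eta>0$.

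For example, take sub-Gaussian noise, $\epsilon=\sigma=R/2$ and $\delta=1/M$. A mean-square bound followed by Markov's inequality requires order $M$ iterations. The true complexity is $\Theta(M^r(\log M)^{1-r})$.

## 4 Numerical Validation

The values below are evaluations of the formulas above. No simulation is used.

For $M=2$, the join $\varnothing\bowtie\varnothing$ has size $2+\sqrt5$. Closing it gives the silver pair $(0.6180,0.7236)$, with $P\approx0.1056$, $\|w\|_2^2=\frac35$ and $\|w\|_1=1$. Two constant steps $\frac23$ give $P=\frac19$, $\|w\|_2^2=\frac{40}{81}$ and $\|w\|_1=\frac89$. By Corollary 3.2, the silver pair is better in mean square up to $\sigma/R\approx0.106$, and against biased errors up to $\sigma/R\approx0.050$.

The table gives the exponents of $M$ for long schedules.

| Moment order $p$ | $5/4$ | $3/2$ | $7/4$ | $2$ | $4$ |
|---|---|---|---|---|---|
| Growth of $\lVert w\rVert_p$ for the original silver schedule | 0.260 | 0.179 | 0.126 | 0.090 | 0.008 |
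| Growth of $\lVert w\rVert_p$ for a round of scale $1$ | 0 | 0 | 0 | 0 | 0 |
| Infimum of $s$ in Theorem 3.5(i) | 0.885 | 0.822 | 0.786 | 0.786 | 0.786 |

## 5 Conclusion

For silver schedules, one quadratic is the worst objective for the whole error distribution. A reshaped silver recursion attains the optimal high-probability complexity among predetermined nonnegative schedules, including for a range of infinite-variance noise. For $1<p\le p_0$ we obtain acceleration, but our upper and lower bounds do not match. We do not know whether the threshold $p_0$ is intrinsic, and we have not optimized the constants in Theorems 3.4 and 3.5.

## 6 Appendix

Throughout, we translate so that $x_*=0$.

### 6.1 Proof of Theorem 3.1

For a block $(h_0,\dots,h_{m-1})$ of size $c$, define its *coefficients*
$$\gamma_k:=Kh_k\prod_{k<j<m}(Mh_j-1).$$
Induction with (3.1) gives $\prod_{j<m}(Mh_j-1)=1/(Kc)$. Two rules follow.

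- **Join rule.** In $\mathcal A\bowtie\mathcal B$, the coefficients of $\mathcal A$ are multiplied by $a/c$, those of $\mathcal B$ are unchanged, and the inserted step $h$ has coefficient $h/b$. Moreover, $h\le\ell+\nu\le2a$.
- **Closing rule.** The closed block has $P=1/(1+2c)$. Its weights are $\frac c{1+2c}\gamma_k$, followed by the closing stepsize.

By *finite noise* we mean a martingale difference sequence on a finite probability space, with no bound on its size.

**Lemma 6.1.** *For a block of size $c$ with $m$ steps, any finite noise, and any fixed $x_0,u\in\mathbb R^d$,*
$$\mathbb E\Big[2c\big(F(u)-F(x_m)\big)-(1+c)\|u^+-x_m^+\|^2+\|u^+-x_0\|^2-c^2\|G(x_m)\|^2+c^2\sum_{k<m}\gamma_k^2\|\xi_k\|^2\Big]\ge0.\tag{6.1}$$

*Proof.* For the empty block, $x_0=x_0^++\ell G(x_0)$, so the left-hand side is $2\ell Q(u,x_0)$.

Assume (6.1) for $\mathcal A$ and $\mathcal B$, and let $i$ be the index of the step inserted in their join. Condition on $\mathcal H_i$, write $\mathbb E_i$ for the conditional expectation, and put
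$$g:=G(x_i),\qquad \Delta:=F(x_i)-\mathbb E_iF(x_m),\qquad v:=x_i^+-\mathbb E_ix_m^+,$$
$$Z:=b^2\,\mathbb E_i\Big[\|G(x_m)\|^2-\sum_{i\le k<m}\gamma_k^2\|\xi_k\|^2\Big].$$
The block $\mathcal B$ starts at $x_{i+1}=x_i^+-\nu g-h_i\xi_i$. Apply its inequality conditionally on $\mathcal H_{i+1}$, and average using $\mathbb E_i\xi_i=0$ and $h_i=b\gamma_i$. For every $u$, we obtain
$$B(u):=2b\big(F(u)-F(x_i)+\Delta\big)-(1+b)\mathbb E_i\|u^+-x_m^+\|^2+\|u^+-x_i^++\nu g\|^2-Z\ge0.$$
We claim that
$$2b\Delta-(1+b)\|v\|^2+\nu^2\|g\|^2-Z\ge0,\tag{6.2}$$
$$\|v-\nu g\|^2-Z\ge0,\tag{6.3}$$
$$\langle g,v\rangle-\Delta-\tfrac12\|v\|^2\ge0.\tag{6.4}$$
Jensen's inequality gives (6.2) from $B(x_i)\ge0$, and (6.4) from $\mathbb E_iQ(x_m,x_i)\ge0$. For (6.3), average $B(u)$ over an independent point $u$ with the conditional law of $x_m$. The average is $\|v-\nu g\|^2-Z-(1+2b)\mathbb E_i\|x_m^+-\mathbb E_ix_m^+\|^2$.

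By (3.1), $0<\nu<\frac12$. Add (6.2)–(6.4) with weights $1-\nu$, $1+b$ and $2\nu(1+b)$. All terms containing $v$ cancel, leaving
$$2(b-\nu-2b\nu)\Delta\ge(2+b-\nu)(Z-\nu^2\|g\|^2).$$
Substituting $a=\nu c/b$ in (3.1) gives
$$b-\nu-2b\nu=\frac{b(b+\nu)}c,\qquad\text{and hence}\qquad 2+b-\nu=\frac{(b+\nu)(b+c+bc)}{bc}.$$
Therefore
$$T:=2b^2\Delta-(b+c+bc)(Z-\nu^2\|g\|^2)\ge0.$$

Subtract the expression inside (6.1) for $\mathcal A$ from the one for the join. The noise terms with $k<i$ cancel by the join rule. The conditional expectation of the difference is
$$D:=2(c-a)\big(F(u)-F(x_i)\big)+2c\Delta-(1+c)\mathbb E_i\|u^+-x_m^+\|^2+(1+a)\|u^+-x_i^+\|^2+a^2\|g\|^2-\frac{c^2}{b^2}Z.$$
Let $\lambda:=\frac{1+c}{1+b}>1$. From this definition and (3.1),
$$\lambda(1-\nu)=1+a,\quad \lambda(b+\nu)=c-a,\quad c-\lambda b=\lambda-1,\quad \frac{c^2}{b^2}-\lambda=\frac{(\lambda-1)(b+c+bc)}{b^2}.$$
Using these identities and $a=\nu c/b$, we get
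$$D-\lambda B(u)-2\lambda\nu Q(u,x_i)=2(\lambda-1)\Delta-\Big(\frac{c^2}{b^2}-\lambda\Big)(Z-\nu^2\|g\|^2)=\frac{\lambda-1}{b^2}\,T.$$
Thus $D\ge0$. Taking expectations and adding (6.1) for $\mathcal A$ completes the induction. ∎

**Lemma 6.2.** *For every composed schedule and every finite noise,*
$$\mathbb E\|x_N\|^2\le P^2\|x_0\|^2+\sum_kw_k^2\,\mathbb E\|\xi_k\|^2.\tag{6.5}$$

*Proof.* By conditioning and (3.2), inequality (6.5) is preserved under concatenation. It holds for a short step, because $x\mapsto x-h\nabla f(x)$ is Lipschitz with constant $\max\{|1-h|,|1-Mh|\}=1-h$.

Consider a closed block of size $c$. Write $z:=x_m^+$ and $g:=G(x_m)$ at the point before the closing step. Proposition 2.2, used in both directions between $x_m$ and $0$, gives
$$F(x_m)-F(0)\ge\tfrac12\|z\|^2,\qquad \langle g,z\rangle\ge\|z\|^2.$$
These inequalities and (6.1) with $u=0$ give
$$\mathbb E\|(1+2c)z-cg\|^2\le\mathbb E\big[(1+2c)\|z\|^2+c^2\|g\|^2\big]\le\|x_0\|^2+c^2\sum_{k<m}\gamma_k^2\,\mathbb E\|\xi_k\|^2.$$
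Since $x_{m+1}=z-\frac c{1+2c}g-h_m\xi_m$, the closing rule yields (6.5). ∎

The next lemma uses no property of silver steps. It requires only that (6.5) hold for all finite noise, however large or rare.

**Lemma 6.3.** *Fix $f$, $x_0$, $P\ge0$ and positive numbers $h_k,w_k$. If (6.5) holds for every finite noise, then (3.3) holds for every error sequence, with isometries as in Theorem 3.1.*

*Proof.* Set $U_N(x):=\|x\|^2$. For $k=N-1,\dots,0$, define
$$V_k(y):=\sup_\zeta\mathbb E\big[U_{k+1}(y-h_k\zeta)-w_k^2\|\zeta\|^2\big],\qquad U_k(x):=V_k\big(x-h_k\nabla f(x)\big),$$
where $\zeta$ ranges over finitely supported centered vectors. Taking $\zeta=0$ shows that $V_k\ge U_{k+1}\ge0$.

Any real number below $U_k(x)$ is exceeded by $\mathbb E[\|x_N\|^2-\sum_{j\ge k}w_j^2\|\xi_j\|^2]$ for some finite noise started at $x_k=x$. This follows by backward induction: choose $\zeta$, and then a continuation at each of its finitely many values. Hence (6.5) gives
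$$U_0(x_0)\le P^2\|x_0\|^2.\tag{6.6}$$

Put $\omega_k:=w_k^2/h_k^2$. Since $\zeta$ is centered,
$$V_k(y)-\omega_k\|y\|^2=\sup\big\{\mathbb E[U_{k+1}(X)-\omega_k\|X\|^2]:X\text{ finitely supported},\ \mathbb EX=y\big\}.$$
Mixing laws shows that this function of $y$ is concave. It never equals $-\infty$, so it is finite everywhere once it is finite at one point. By (6.6), $V_0$ is finite. If $V_k$ is finite, then so is $U_{k+1}\le V_k$, and hence so is $V_{k+1}$. Thus every $V_k$ is finite.

Take the supergradient of least norm of this concave function, which is a Borel selection. It gives a Borel map $u_k:\mathbb R^d\to\mathbb R^d$ such that
$$V_k(y-h_k\xi)\le V_k(y)+2w_k\langle u_k(y),\xi\rangle+w_k^2\|\xi\|^2\qquad\text{for all }y,\xi.\tag{6.7}$$
The left-hand side is nonnegative. Choosing $\xi=-u_k(y)/w_k$ therefore gives $\|u_k(y)\|^2\le V_k(y)$.

We now construct $Y_k\in\mathbb R^{d+1}$ with $U_k(x_k)\le\|Y_k\|^2$. By (6.6), we may start with $Y_0:=P\|x_0\|e_1$. Given $Y_k$, let $u:=u_k(x_k-h_k\nabla f(x_k))$. Then $\|u\|\le\|Y_k\|$, and
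$$\tilde u:=\big(u,\sqrt{\|Y_k\|^2-\|u\|^2}\big)$$
has the same norm as $Y_k$. Let $\mathsf R_k$ be the Householder reflection taking $\tilde u$ to $Y_k$, or the identity if they coincide. Define
$$O_k\xi:=\mathsf R_k(\xi,0),\qquad Y_{k+1}:=Y_k+w_kO_k\xi_k.$$
The isometry $O_k$ is a Borel function of the earlier errors, and $\langle Y_k,O_k\xi\rangle=\langle u,\xi\rangle$. By $U_{k+1}\le V_k$ and (6.7),
$$U_{k+1}(x_{k+1})\le\|Y_k\|^2+2w_k\langle u,\xi_k\rangle+w_k^2\|\xi_k\|^2=\|Y_{k+1}\|^2.$$
At the last step, this is (3.3). ∎

*Proof of Theorem 3.1.* Lemmas 6.2 and 6.3 give (3.3). For a schedule of silver type, SG on $\frac M2\|y\|^2$ with errors $\xi_k'$ is $y_{k+1}=-q_ky_k-h_k\xi_k'$. Thus
$$(-1)^Ny_N=Py_0+\sum_k(-1)^kw_k\xi_k',$$
which proves the last claim. ∎

### 6.2 Proof of Corollary 3.2

**Statements (i) and (ii).** The errors $(-1)^kO_k\xi_k$ have the same norms as $\xi_k$. Under Assumption 1 they are conditionally centered, because $O_k$ is $\mathcal H_k$-measurable. Theorem 3.1 therefore gives the reduction in (i).

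Orthogonality of martingale increments gives the mean-square bound, and the triangle inequality gives the bound in (ii). Both are attained on $\frac M2x^2$ with $x_0=R$ and errors $\pm\sigma$. Use independent uniform signs for the first and $\xi_k=(-1)^k\sigma$ for the second.

**Statement (iii).** Let $c_j$ be the size after $j$ doublings, and let $S_j$ be the sum of the $p$th powers of the coefficients. By (3.1),
$$\alpha_j:=\frac{c_j}{c_{j+1}}=\frac1{1+\sqrt{2+2c_{j+1}}}<\frac1\rho.$$
We have $S_0=0$, and the join rule gives
$$S_{j+1}=(1+\alpha_j^p)S_j+g_j^p,\qquad 0<g_j\le\rho^{-j}+\alpha_j,\qquad g_0\ge K/M\ge\tfrac12.$$

The condition $P\le\frac13$ means $c_k\ge1$. Let $i\le k$ be the first index with $c_i\ge1$, so that $c_i\le\Psi(1,1)<5$. Geometric growth of the sizes gives $\sum_{j\le i}c_j=O(1)$ and $\sum_{j\ge i}\alpha_j=O(1)$. Also, $\rho\alpha_j=\exp(-O(c_{j+1}))$ for $j<i$. Hence
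$$\rho^i\asymp c_i/c_0\asymp M,\qquad \prod_{j<k}(1+\alpha_j^p)\asymp(1+\rho^{-p})^i.$$

Unroll the recursion for $S_k$. Each term with $j<i$ contributes $O((1+\rho^{-p})^{i-j})$, and the remaining terms contribute $O(1)$ in total. If $k\ge1$, the term $j=0$ gives a matching lower bound. Thus $1+S_k\asymp(1+\rho^{-p})^i$. Finally, $c_k/(1+2c_k)$ and the closing step both lie in $[\frac13,1]$, so $\|w\|_p^p\asymp1+S_k$. ∎

### 6.3 Proof of Theorem 3.4

If $H<\ell$, then $H/2\le\frac2{M+1}$ because $M\ge2$, and the claims are immediate. Assume $\ell\le H\le1$. Call a node $(t,\theta)$ of the recursion *terminal* in the first case of (3.6), and a *split* in the second.

**Sizes.** At a split, $t>128\ell$ and $\beta\ge\frac{1-\alpha}{1+3\alpha}>\frac14$. Both child targets therefore lie in $[\ell,t-64\ell]$, and the recursion terminates.

For $a,b\le1$, implicit differentiation of (3.1) gives
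$$0<\partial_a\Psi=\frac{c(1+2b)+b}{c+\nu}\le4,$$
and the same holds for $\partial_b\Psi$. By (3.1), one padding step increases a size $b\le1$ by an amount in $[\ell,4\ell]$.

We claim that $\mathcal B(t,\theta)$ has size in $(t-4\ell,t]$. This is clear at terminal nodes. At a split, (3.5) gives $\Psi(\alpha t,\beta t)=t$. By induction, the sizes $a,b$ of the children and $c$ of their join satisfy
$$a\le\alpha t,\qquad b>\beta t-4\ell>t/8,\qquad t-32\ell<c\le t.\tag{6.8}$$
At most $32$ padding steps follow, and they establish the claim.

In particular, the root has size at least $\max\{\ell,H-4\ell\}\ge H/5$. Hence $P\le(1+2H/5)^{-1}\le e^{-H/4}$.

**A potential function.** Put
$$\omega:=\frac{s(\bar p-1)}{\bar p-s},\qquad \eta:=\sqrt2-\rho^{1-\omega}.$$
Condition (3.4) gives $1-r/2<\omega<1$. Since $\rho^{r/2}=\sqrt2$, we have $0<\eta<1$.

The function $\varphi(\alpha):=(\frac{1-\alpha}{1+\alpha})^\omega$ satisfies $\varphi''=4\omega(\omega-\alpha)\varphi/(1-\alpha^2)^2$, so it is convex on $[0,1/\rho]$. The function $\alpha+\varphi(\alpha)$ equals $1$ at $0$ and $1-\eta/\rho$ at $1/\rho$. Since $\beta\le\frac{1-\alpha}{1+\alpha}$, it follows that
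$$\alpha+\beta^\omega\le1-\eta\alpha.\tag{6.9}$$

At each node, define
$$\tau:=t/H,\qquad \zeta:=(\tau^s/\theta^{\bar p})^{1/(\bar p-s)},\qquad \mu:=\tau^\omega\theta^{1-\omega},\qquad \Phi:=\tau^s+\frac2\eta\mu.$$
Then $\alpha=\min\{1/\rho,\zeta\}$ and
$$\mu=\tau^s\zeta^{s-1}=\theta^{\bar p}\zeta^{\bar p-1}.\tag{6.10}$$
In particular, $(\alpha\theta)^{\bar p}\le\alpha\mu$. At a split we also have
$$(\alpha\tau)^s+(\beta\tau)^s\le\tau^s+\alpha\mu.$$
Indeed, if $\alpha=1/\rho$, then $\beta\le1/\rho$ and $2\rho^{-s}\le1$. Otherwise $\alpha=\zeta$, and $(\alpha\tau)^s=\alpha\mu$ by (6.10).

The children have $\mu$-values $\alpha\mu$ and $\beta^\omega\mu$. By (6.9),
$$\Phi_{\rm left}+\Phi_{\rm right}\le\Phi-\alpha\mu\le\Phi-(\alpha\theta)^{\bar p}.$$
Summing over the recursion gives
$$\sum_{\rm terminal}\Phi+\sum_{\rm split}(\alpha\theta)^{\bar p}\le1+\frac2\eta.\tag{6.11}$$

**Number of steps.** At a terminal node, (6.10) and $\alpha<64\ell/t$ give
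$$\Phi\ge\tau^s\max\{1,\zeta^{s-1}\}\ge\frac{\tau^s\alpha^{s-1}}\rho\ge\frac1{64\rho}\cdot\frac t\ell\Big(\frac\ell H\Big)^s.$$
By (6.11), $\sum_{\rm terminal}t/\ell\le C(MH)^s$. A terminal node creates at most $t/\ell$ steps, and $t/\ell\ge1$. A split creates at most $33$ steps, and there are fewer splits than terminal nodes. This proves the bound on the number of steps.

**Weights.** By the join rule, the coefficient of a step created at node $(t,\theta)$ is later multiplied by one factor $a/c$ for each left turn on the path from the root to that node. For a left turn at a split with parameters $\alpha',t'$, (6.8) gives
$$a/c\le\frac{\alpha'}{1-32\ell/t'}\le\alpha'e^{64\ell/t'}.$$
The product of these $\alpha'$ is $\theta$. The targets $t'$ exceed $128\ell$ and shrink by a factor of more than two between left turns, so $\sum64\ell/t'\le1$. The total multiplier is therefore at most $3\theta$.

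When it is created, each step of a split has coefficient at most $2\alpha t/(t/8)=16\alpha$. The $j$th padding step of a terminal node has coefficient at most $2\ell/(j\ell)=2/j$. Thus
$$\sum_k\gamma_k^{\bar p}\le33\sum_{\rm split}(48\alpha\theta)^{\bar p}+\Big(\sum_{j\ge1}j^{-\bar p}\Big)\sum_{\rm terminal}(6\theta)^{\bar p}.$$
A split replaces the label $\theta$ by the two labels $\alpha\theta$ and $\theta$. Hence
$$\sum_{\rm terminal}\theta^{\bar p}=1+\sum_{\rm split}(\alpha\theta)^{\bar p}.$$
Now (6.11) gives $\|\gamma\|_{\bar p}\le C$. Closing multiplies these coefficients by at most $H$ and adds one weight of at most $\ell+H\le2H$. Therefore $\|w\|_{\bar p}\le C_1H$. ∎

### 6.4 Proof of Theorem 3.5

We first derive a standard bound of Fuk–Nagaev type [8].

**Lemma 6.4.** *Under Assumption 1, let $D_k:=w_kO_k\xi_k$, where the $O_k$ are $\mathcal H_k$-measurable isometries. For $\delta\le\frac18$, with probability at least $1-\delta$,*
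$$\Big\|\sum_kD_k\Big\|\le C\sigma\Big(\mathbf 1_{\{p<\infty\}}\|w\|_p\,\delta^{-1/p}+\mathbf 1_{\{p>2\}}\|w\|_2\sqrt{\log(1/\delta)}\Big).$$

*Proof.* Let $p=\infty$. The hypothesis of Proposition 2.3 holds with $v_k=\sigma^2w_k^2$ for every $\lambda>0$. For $\lambda^2v_k\le1$, use $e^x-x\le e^{x^2}$ and Jensen's inequality. Otherwise use $\lambda\|D_k\|\le\frac12(\lambda^2v_k+\|\xi_k\|^2/\sigma^2)$. Optimizing over $\lambda$ gives the claim.

Let $p<\infty$, and set
$$\Lambda:=\log(4/\delta),\qquad T:=\sigma\|w\|_p(4/\delta)^{1/p},\qquad \pi_k:=(\sigma w_k\Lambda/T)^p.$$
Call $D_k$ *large* if $\|D_k\|>T/\Lambda$. This has conditional probability at most $\pi_k$, and $\pi:=\sum_k\pi_k=\delta\Lambda^p/4\le C\sqrt\delta$.

The probability of at least $j$ large increments is at most $\pi^j/j!$. This is at most $\delta/4$ for some $j\ge2$ depending only on $p$. The probability that some increment has norm above $T$ is also at most $\delta/4$. Outside these two events, the large increments contribute at most $jT$.

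Replace the large increments by zero. The norms of the resulting conditional means sum to at most $\pi T/\Lambda\le CT$. After centering, the increments have norm at most $2T/\Lambda$. Their conditional second moments are at most
$$v_k:=\sigma^2w_k^2\ \text{ if }p>2,\qquad v_k:=\pi_kT^2/\Lambda^2\ \text{ if }p\le2.$$
Let $v:=\sum_kv_k$ and $\lambda:=\min\{\Lambda/(2T),\sqrt{\Lambda/v}\}$. Proposition 2.3 applies because $e^x-x\le1+x^2$ on $[0,1]$. With probability at least $1-\delta/2$, the centered sum has norm at most
$$\Lambda/\lambda+\lambda v\le2T+2\sqrt{v\Lambda}.$$
For $p\le2$ we have $\sqrt{v\Lambda}\le CT$. Adding the three contributions proves the lemma. ∎

**Statement (i).** Let $u\in[\bar p,\infty)$. By Theorem 3.4, the weights within a round of scale $H$ have $\ell^u$ norm at most $C_1H$. Each phase $j\ge1$ has contraction factor at most $e^{-1}$. For the whole schedule, $P\le e^{-L/4}$ and
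$$\|w\|_u\le C_1e^{-J}\sum_{i\ge0}e^{-i/4}+C_1\sum_{j=1}^Je^{-(J-j)}2^{-j}2^{(j+2)/u}\le C\,2^{-J(1-1/u)},$$
where the last step uses $2/e<1$.

The left-hand side of (3.7) is at most $C(2^J+M^s2^{J(1-s)})$. Fix $A\ge1$. If $N$ is at least a sufficiently large multiple of $\mathcal N_s$, depending on $A$, then $L\ge4\log(2R/\epsilon)$ and $2^J\ge An$.

Apply Theorem 3.1 and Lemma 6.4, taking $u=p$ when $p$ is finite and $u=2$ when $p>2$. By (2.2), with probability at least $1-\delta$ the final error is at most
$$\frac\epsilon2+C\epsilon\big(\mathbf 1_{\{p<\infty\}}A^{-(1-1/p)}+\mathbf 1_{\{p>2\}}A^{-1/2}\big).$$
This is at most $\epsilon$ for a sufficiently large constant $A$.

**Statement (ii).** Let $(h_0,\dots,h_{N-1})$ be nonnegative and $(\epsilon,\delta)$-accurate. Zero noise is admissible, and $\mathcal F_{1,M}$ is invariant under $f\mapsto t^2f(\cdot/t)$. With exact gradients, the schedule therefore contracts every initial distance by a factor of at most $\epsilon/R\le\frac12$. Integrating the bound of Proposition 2.4 gives
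$$\sum_k\min\{h_k,H\}\le\frac{C_0}{1-r}NM^{-r}H^{1-r}\qquad\text{for }0<H\le1.\tag{6.12}$$

*The first term.* For $h\ge0$,
$$\int_1^2\log|1-\lambda h|\,d\lambda\ge-16\min\{h,1\}.$$
For $h\le\frac14$, this follows from $\log(1-x)\ge-2x$ on $[0,\frac12]$. For $h>\frac14$, the integral is at least $\log h+\int_{-1/2}^{1/2}\log|x|\,dx>-4$.

The quadratics $\lambda x^2/2$ with $\lambda\in[1,2]$ belong to $\mathcal F_{1,M}$, so $\prod_k|1-\lambda h_k|\le\epsilon/R$. Take logarithms, integrate over $\lambda$, and use (6.12) with $H=1$. This gives
$$N\ge M^r\log(R/\epsilon)/C.\tag{6.13}$$

*The other two terms.* Take $f(x)=x^2/2$ and $x_0=0$. Then
$$x_N=-\sum_ka_k\xi_k,\qquad a_k:=h_k\prod_{j>k}(1-h_j).$$

For $p<\infty$, we claim that $\sum_k(\sigma|a_k|/(2\epsilon))^p<4\delta$. Otherwise, choose $0\le\pi_k\le(\sigma|a_k|/(2\epsilon))^p$ with $\sum_k\pi_k=4\delta\le\frac12$. Let the errors be independent, with $\xi_k=\pm2\epsilon/|a_k|$ with probability $\pi_k/2$ each, and $\xi_k=0$ otherwise. They satisfy Assumption 1. Exactly one error is nonzero with probability at least $4\delta(1-4\delta)>\delta$, and then $|x_N|=2\epsilon$. This contradicts accuracy.

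For $p>2$, independent Gaussian errors with standard deviation $\sigma/C$ are admissible. The lower bound on Gaussian tails then forces $\|a\|_2^2\le C\epsilon^2/(\sigma^2\log(1/\delta))$.

By (2.2), in every case there is a finite $u\in\{p,2\}$ with
$$\sum_k|a_k|^u\le Cn^{1-u}.\tag{6.14}$$

Since $|\prod_k(1-h_k)|\le\frac12$, we have $\sum_kh_k\ge\frac12$. Let $i$ be the largest index with $\sum_{k\ge i}h_k\ge\frac12$. For $k\ge i$, we have $\sum_{j>k}h_j<\frac12$, so $a_k\ge h_k/2$. Choose $H:=A'/n$ with $A'$ a sufficiently large constant. By (6.14),
$$\sum_{k\ge i,\ h_k>H}h_k\le H^{1-u}\sum_{k\ge i}h_k^u\le\frac14.$$
Hence $\sum_k\min\{h_k,H\}\ge\frac14$, and so $N\ge1/(4H)=n/(4A')$.

If $H\le1$, then (6.12) also gives $N\ge M^rn^{1-r}/C$. If $H>1$, then $n<A'$, and the same bound follows from (6.13). Together, these three lower bounds give $N\ge\mathcal N_r/C$.

Finally, for $p>p_0$, take $s=r$ and $\bar p=\min\{p,\frac74\}$ in statement (i). The upper and lower bounds then match. ∎
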